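# A Short Proof of the Restart Bound for Fast Gradient Methods

Claude

*Autonomous unpublished manuscript*

***Abstract*— Giselsson and Boyd proved a convergence bound for a fast proximal gradient method with restart. It applies to the sum of a smooth convex function and a proper closed convex function, provided that the sum has a minimizer. We prove this bound directly from the definitions, with the same constants and for any set of restart iterations. Each iterate is compared with one trial point in the subproblem that defines it, and the resulting inequalities are summed. The proof needs no preliminary lemma, no subgradient or optimality condition, and no separate estimate for restart iterations.**

## I. Introduction

The $O(1/k^2)$ rate for smooth convex minimization goes back to Nesterov [12]. It was carried over to composite objectives by Beck and Teboulle [4], and Tseng [14] gave a common analysis of several variants. The rate has since been derived in many ways, for instance through conjugate functions [10]. The shortest derivation we know for the composite case applies a general inequality for the proximal gradient step at a point between the current iterate and a solution. It is used in [6], and a recent account is given in [2, Appendix A].

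The momentum in these methods can carry the iterates past the solution. O'Donoghue and Candès [13] proposed to restart when this is detected, and a guarantee for a variant of their gradient test in one dimension is given in [11]. Giselsson and Boyd [9] instead discard the momentum but keep the parameter sequence running. Their main theorem states that the usual bound then survives, with one correction term for each restart. The proof uses a three-point lemma and a chain of eight relations. The chain is repeated for restart iterations, and the results are summed first between restarts and then across them.

In this paper, we prove their theorem with one chain of three inequalities and one equality, followed by one sum. The idea is to shrink the auxiliary iterate $z^{k+1}$ slightly towards the solution. This gives a trial point that is a convex combination of the new iterate, the old iterate, and the solution. One application of convexity at this point replaces both the lemma on the proximal step and the convexity argument that normally follows it. The one-step estimate that results is the classical one, so the contribution is a shorter route to it. Section III compares this route with earlier ones and identifies what is borrowed.

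### A. Notation

We write $\langle x,y\rangle=x^Ty$ for $x,y\in\mathbf{R}^n$. A symmetric positive definite matrix $L$ is fixed throughout, and $\|x\|_L=\sqrt{x^TLx}$. For $g:\mathbf{R}^n\to\mathbf{R}\cup\{\infty\}$, the set where $g$ is finite is $\operatorname{dom} g$, and

$$\operatorname{prox}_g(y)=\operatorname*{argmin}_x\left\{g(x)+\tfrac12\|x-y\|_L^2\right\}.$$

*Definition 1:* A differentiable function $f:\mathbf{R}^n\to\mathbf{R}$ is *convex and 1-smooth* with respect to $\|\cdot\|_L$ if, for all $x,y\in\mathbf{R}^n$,

$$0\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac12\|x-y\|_L^2 .$$

## II. Fast gradient method with restart

The problem is to minimize $F=f+g$ over $\mathbf{R}^n$, in the setting of [9].

*Assumption 1:*

a) The function $f$ is convex and 1-smooth with respect to $\|\cdot\|_L$.

b) The function $g$ is proper, closed, and convex.

c) The function $F$ has a minimizer $x^\star$.

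The parameters are $\theta_{-1}=\theta_0=1$ and, for $k\ge0$, the root $\theta_{k+1}\in(0,1)$ of

$$\frac{1-\theta_{k+1}}{\theta_{k+1}^2}=\frac1{\theta_k^2}. \tag{1}$$

Since $(\theta_{k+1}^{-1}-\frac12)^2=\theta_k^{-2}+\frac14$, each step increases $\theta_k^{-1}$ by at least $\frac12$. Hence

$$\theta_k\le\frac{2}{k+2},\qquad k\ge0. \tag{2}$$

The method below is [9, Algorithm 2]. There, a tentative step is computed and is thrown away if a restart test holds. We record only the step that is kept, and denote by $K\subseteq\{0,1,2,\dots\}$ the set of iterations at which the test holds.

---

*Algorithm 1:* **Fast proximal gradient method with restart**

Set: $x^0=x^{-1}\in\mathbf{R}^n$

For $k\ge0$

$$\begin{aligned}
y^k&=\begin{cases}x^k+\theta_k(\theta_{k-1}^{-1}-1)(x^k-x^{k-1}) & \text{if } k\notin K\\ x^k&\text{if } k\in K\end{cases}\\
x^{k+1}&=\operatorname{prox}_g\left(y^k-L^{-1}\nabla f(y^k)\right)
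\end{aligned}$$

---

To describe the subproblem solved in iteration $k$, let

$$\begin{aligned}
\ell_k(x)&=f(y^k)+\langle\nabla f(y^k),x-y^k\rangle+g(x),\\
m_k(x)&=\ell_k(x)+\tfrac12\|x-y^k\|_L^2 .
\end{aligned}$$

Up to a constant, $m_k$ is the objective in the prox step, so $x^{k+1}$ minimizes $m_k$. The function $\ell_k$ is convex because $g$ is, and Definition 1 says that

$$\ell_k\le F\le m_k. \tag{3}$$

All iterates after $x^0$ lie in $\operatorname{dom} g$. The point $x^0$ need not, but its function values appear below only with the weight $1-\theta_0=0$, and such terms are omitted.

*Theorem 1 (Giselsson and Boyd [9, Theorem 1]):* Let Assumption 1 hold, let $\theta_k$ be given by (1), and let $K$ be arbitrary. Then the iterates of Algorithm 1 satisfy, for all $k\ge0$,

$$F(x^{k+1})-F(x^\star)\le\frac{2}{(k+2)^2}\Bigg(\|x^\star-x^0\|_L^2+\sum_{j\in K,\ j\le k}\Big\{\|x^\star-x^j\|_L^2-\|x^\star-z^j\|_L^2\Big\}\Bigg) \tag{4}$$

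where $z^k=x^{k-1}+\theta_{k-1}^{-1}(x^k-x^{k-1})$.

*Proof.* By translating the variable and adding a constant to $f$, we may assume that $x^\star=0$ and $F(0)=0$. Let $w^k=x^k$ for $k\in K$, and $w^k=z^k$ otherwise. The definitions of $y^k$ and $z^{k+1}$ then read

$$y^k=(1-\theta_k)x^k+\theta_kw^k,\qquad x^{k+1}=(1-\theta_k)x^k+\theta_kz^{k+1}. \tag{5}$$

For $\lambda\in(0,1)$, replace $z^{k+1}$ by $\lambda z^{k+1}$ to get the trial point

$$\begin{aligned}
v&=(1-\theta_k)x^k+\theta_k\lambda z^{k+1}\\
&=\lambda x^{k+1}+(1-\lambda)(1-\theta_k)x^k+(1-\lambda)\theta_kx^\star .
\end{aligned} \tag{6}$$

Using $F\le m_k$ and then $m_k(x^{k+1})\le m_k(v)$, we get

$$\begin{aligned}
(1-\lambda)F(x^{k+1})&\le(1-\lambda)m_k(x^{k+1})\le m_k(v)-\lambda m_k(x^{k+1})\\
&=\Big[\ell_k(v)-\lambda\ell_k(x^{k+1})\Big]+\tfrac{\theta_k^2}{2}\Big[\|\lambda z^{k+1}-w^k\|_L^2-\lambda\|z^{k+1}-w^k\|_L^2\Big]\\
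&\le(1-\lambda)(1-\theta_k)F(x^k)+\tfrac{\theta_k^2}{2}(1-\lambda)\Big(\|w^k\|_L^2-\lambda\|z^{k+1}\|_L^2\Big).
\end{aligned} \tag{7}$$

The equality inserts (5) and the first form of $v$. The first bracket is bounded by applying convexity of $\ell_k$ to the second form of $v$, with $\ell_k(x^k)\le F(x^k)$ and $\ell_k(x^\star)\le0$ from (3). The second bracket is evaluated exactly, since its cross terms cancel.

Dividing (7) by $(1-\lambda)\theta_k^2/2$ and letting $\lambda\to1$ gives

$$\frac{2}{\theta_k^2}F(x^{k+1})-\frac{2(1-\theta_k)}{\theta_k^2}F(x^k)\le\|w^k\|_L^2-\|z^{k+1}\|_L^2. \tag{8}$$

Now sum (8) over iterations $0,\dots,k$. The left side telescopes by (1) and $\theta_0=1$. Since $z^0=x^0$, the result is

$$\frac{2}{\theta_k^2}F(x^{k+1})\le\|x^0\|_L^2-\|z^{k+1}\|_L^2+\sum_{j=0}^k\Big\{\|w^j\|_L^2-\|z^j\|_L^2\Big\}. \tag{9}$$

The terms with $j\notin K$ vanish, and $w^j=x^j$ in the others. Drop $-\|z^{k+1}\|_L^2$, and use (2) and $F(x^{k+1})\ge0$ on the left. This is (4). □

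*Remark 1:* The theorem is stated in [9] for finitely many restarts. The sum in (4) is then eventually constant, and the rate is $O(1/k^2)$. For infinite $K$, the inequality still holds, but we make no claim that the sum stays bounded. For empty $K$, it is the bound of [4] in the norm $\|\cdot\|_L$.

*Remark 2:* The choice of $w^k$ is not used until after (9). Therefore (9) holds for arbitrary points $w^k$, if $y^k$ is defined by (5). This covers, for example, damping the momentum or removing it in some coordinates only.

## III. Comparison with earlier proofs

The proof in [9] is not the shortest that existing tools allow. A more demanding benchmark is the argument of [6] and [2, Appendix A]. It is written for the method without restart, but it extends to restarts once $w^k$ is introduced. It has two stages.

The first stage is the proximal gradient inequality [3, Theorem 10.16], which in our notation states that

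$$F(x^{k+1})+\tfrac12\|u-x^{k+1}\|_L^2\le F(u)+\tfrac12\|u-y^k\|_L^2\quad\text{for all }u. \tag{10}$$

Its proof combines (3) with an optimality condition for the prox step, or with the quadratic growth of a strongly convex function around its minimizer. Either fact needs a convexity argument of its own. The second stage chooses $u=(1-\theta_k)x^k+\theta_kx^\star$, uses convexity again to bound $F(u)$, and rewrites the two distances in terms of $z^{k+1}$ and $w^k$.

The proof in Section II has a single stage. Since $v=\lambda x^{k+1}+(1-\lambda)u$, the two convexity arguments become one. Since the move from $x^{k+1}$ to $v$ is a scaling of $z^{k+1}$, the squared norms appear directly in the form in which they telescope. Neither (10) nor the facts behind it are needed. Table I lists the differences.

**TABLE I. Ingredients of three proofs.**

| | Proof in [9] | Benchmark | Section II |
|---|---|---|---|
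| Preliminary result on the prox step | three-point lemma | inequality (10) | none |
| Optimality condition or strong convexity | used | used | not used |
| Separate uses of convexity of $g$ | two | two | one |
| Summations | two, nested | one | one |

The individual devices are known:

- The sequence $z^k$ and the weights $\theta_k^{-2}$ come from [12], [4], [14].
- The point $u$ is used in [14], and following it in [6], [9].
- Comparing a minimizer with a nearby convex combination and passing to the limit is the textbook way to characterize the prox operator [1, Proposition 12.26].
- Viewing an accelerated step in the variable $z$, as a step on a contracted objective, appears in [7] and [8, Section 4.5].

What we add is the use of the single trial point (6) for the whole estimate. The saving over the benchmark is one lemma together with the convex analysis that supports it. Inequality (8) is the classical energy estimate, and we do not claim a smaller certificate in the sense of [5], where the active interpolation inequalities and residual terms are counted.

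## IV. Conclusions

We have proved the restart bound of Giselsson and Boyd under their assumptions and with their constants. Each iteration requires only the two bounds in the definition of $f$, one application of convexity, and the fact that the new iterate is no worse than one trial point in its subproblem. Restart iterations obey the same estimate as the others, and their correction terms are what remains after telescoping.
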